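\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\LL{\mathcal{L}}
\def\BB{\mathcal{B}}
\def\EE{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\YY{\mathcal{Y}}
\def\bd{\partial\Omega}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title{On the optimal convergence exponent of stable gradient training for two-layer Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The spectrum of the differential neural tangent kernel (DNTK) slows down the training of physics-informed neural networks. We determine how much of this can be repaired by the activation, by adaptive learning rates and by feature learning. The setting is that of two-layer networks and uniquely solvable linear elliptic Dirichlet problems of order $2m$, with smooth coefficients, on smooth bounded domains in dimension $d\geq2$. We prove that the interior and boundary blocks of the DNTK constrain each other, with constants independent of the activation, the width and the parameters. Consequently, for a fixed boundary weight and a zero initial function, $n$ stable descent steps with arbitrary neuron-wise preconditioners leave a worst-case $H^{2m}$ error of order at least $n^{-(r-2m)/(2m-1/2)}$ over the unit ball of $H^r$, $r>2m$. Stability means that the largest eigenvalue of the preconditioned continuum Gram operator stays bounded; lazy training is not assumed. For momentum methods with bounded steps the exponent doubles. Both exponents are attained, up to logarithmic factors, by a sufficiently wide trigonometric network. With a frozen kernel, adapting the boundary weight does not improve the exponent of stable gradient descent. For second-order equations, however, varying the weight and the learning rates together yields any prescribed algebraic rate in $H^1$.
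\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} solve a boundary value problem by minimizing a weighted sum of the interior and boundary residuals of a neural network (NN). Under gradient type training, these residuals are driven by the Gram matrix of the differential neural tangent kernel (DNTK) \cite{JinWu,WangYu}, the counterpart for PINNs of the neural tangent kernel \cite{Jacot}. If the NN is wide and this matrix is positive definite, then the empirical loss converges to zero \cite{GaoGuNg,GaoAdam,Lyu}, at a speed set by the extreme eigenvalues.

The spectrum is therefore the object that most remedies for slow training try to change. One may change the activation or use Fourier features \cite{WangWang}, rescale the parameters \cite{DeRyck}, rebalance the two residuals \cite{WangYu}, or leave the kernel regime and let the features adapt. For the one-dimensional Poisson equation, De Ryck et al.\ \cite{DeRyck} showed that rescaled Fourier features have a bounded condition number. In higher dimensions the boundary carries infinitely many modes, and the interaction of the two operators becomes the main difficulty. Jin and Wu \cite{JinWu} emphasized this difficulty, and gave explicit bounds on the extreme eigenvalues of the coupled matrix for the Poisson equation and infinitely wide, bias-free RePU networks. Their bounds concern one family of kernels at initialization. They leave open how fast the best two-layer PINN can be trained.

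In this work, we answer this question for linear elliptic Dirichlet problems of order $2m$ on smooth bounded domains in $\R^d$, $d\geq2$, and for training that is stable in the sense of Definition \ref{D:run}. Let $\tau=2m-\frac12$. Suppose that the boundary weight is fixed, the initial function is zero, and the preconditioners do not couple different neurons. Then, up to logarithmic factors, the smallest worst-case $H^{2m}$ error over the unit ball of $H^r$, $r>2m$, that can be reached in $n$ steps is
\[
n^{-(r-2m)/\tau}\quad\text{for descent methods},\qquad n^{-2(r-2m)/\tau}\quad\text{for momentum methods};
\]
see Theorems \ref{T:lower} and \ref{T:upper}. The lower bounds hold for the nonlinear dynamics at every width, and the network and the preconditioners may be designed with full knowledge of the domain, the operator and the solution. They follow from Theorem \ref{T:couple}, by which each diagonal block of the DNTK is constrained by the largest eigenvalue of the other. Varying the boundary weight alone, with a frozen kernel, does not help gradient descent either. In contrast, for $m=1$ we give an explicit joint schedule of weights and learning rates that reaches any prescribed algebraic rate in $H^1$; see Theorem \ref{T:cycle}. All upper bounds count steps only, and require the width and the number of sampling points to be sufficiently large.

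We now compare these results with the literature. The closest works are \cite{JinWu} and \cite{DeRyck}. Our starting point is the identity $\Delta\sigma(w^\top x)=|w|^2\sigma''(w^\top x)$, which is used in \cite{JinWu} to expand both blocks in spherical harmonics. We use it to recover the whole Hessian of a neuron from its Laplacian. The work \cite{DeRyck} proposes to design the tangent kernel so that it inverts the operator in the loss. Theorem \ref{T:couple} shows that no two-layer network with neuron-wise scaling can do so when $d\geq2$. The eigenvalue decay for a single operator is studied in \cite{Gan,JinWuSym}. Ill-conditioning is established for ReLU type activations in \cite{Zhang,He}, and under spectral assumptions on the kernel in \cite{Rathore}. These results do not exclude that another activation, or a learned kernel, behaves much better. The gap between the $L^2$ boundary penalty and the natural trace norm is well known in error analysis \cite{BrambleSchatz,Bonito}; here it determines the number of steps.

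The proofs adapt several classical ideas. Lemma \ref{L:Korn} is a coercive inequality of Aronszajn--Smith type \cite{Smith}, proved by the method of Ne\v{c}as \cite{Necas}. The upper bounds use tangential differentiation \cite{Nirenberg}, an inequality in the spirit of Nash \cite{Nash}, the heavy ball method \cite{Polyak} and the multigrid W-cycle \cite{Hackbusch}.

The paper is arranged as follows. Section \ref{S:DNTK} describes the DNTK and the training methods, Section \ref{S:main} states the results, and Section \ref{S:proofs} contains the proofs. We write $\|\cdot\|_\Omega$, $\|\cdot\|_{\bd}$ and $(\cdot,\cdot)_\Omega$, $(\cdot,\cdot)_{\bd}$ for the $L^2$ norms and inner products with respect to the normalized volume and surface measures, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The constants $c,C>0$ may depend on the domain, the operator and the numbers $r$ and $\Lambda$ below. Further dependence is shown by a subscript.

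\section{The DNTK and the Gram operator}\label{S:DNTK}

\subsection{Differential neural tangent kernel}
We consider two-layer NNs of arbitrary width $d_1$,
\begin{equation}\label{E:NN}
u_\theta(x)=\sum_{j=1}^{d_1}a_j\sigma_j(w_j^\top x+b_j),\qquad \theta=(\theta_1,\ldots,\theta_{d_1}),\quad\theta_j=(a_j,w_j,b_j)\in\R^{d+2}.
\end{equation}
Each $\sigma_j$ belongs to $C^{2m+1}(\R)$ or is a RePU $(t)_+^s$ with $s\geq2m+1$, so that $\theta\mapsto u_\theta$ is continuously differentiable with values in $H^{2m}_{\rm loc}(\R^d)$. A \emph{neuron-wise preconditioner} is a positive semidefinite block diagonal matrix $P$ with one block for each $\theta_j$. Examples are a step size, individual learning rates, and the diagonal scalings of adaptive methods. Frozen parameters, and hence bias-free NNs, correspond to zero rows of $P$. The \emph{tangent map} is
\[
\Phi=\Phi_{\theta,P}:\ z\mapsto(\nabla_\theta u_\theta)^\top P^{1/2}z.
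\]
For differential operators $\mathcal A$ and $\mathcal A'$, the preconditioned DNTK is
\[
\Theta\big(x^{\mathcal A},y^{\mathcal A'}\big)=\big(\nabla_\theta\mathcal Au_\theta(x)\big)^\top P\,\nabla_\theta\mathcal A'u_\theta(y).
\]
For $P=I$ this is the finite DNTK of \cite{JinWu}.

\subsection{Gram operator and stable training}
Let $\Omega\subset\R^d$, $d\geq2$, be a bounded connected open set with $C^\infty$ boundary. Let $\LL$ be a linear operator of order $2m$ with real coefficients in $C^\infty(\overline\Omega)$, elliptic on $\overline\Omega$. Let $\BB u=(\partial_{\mathbf n}^lu|_{\bd})_{l=0}^{m-1}$ be the Dirichlet trace. We assume throughout that the problem
\begin{equation}\label{E:PDE}
\LL u^*=f\ \text{ in }\Omega,\qquad\BB u^*=g\ \text{ on }\bd
\end{equation}
has only the zero solution when $f=0$ and $g=0$. The PINN loss with boundary weight $\zeta>0$ is
\[
L_\zeta(\theta)=\frac12\int_\Omega|\LL u_\theta-f|^2\,\d\varrho_I+\frac{\zeta^2}2\int_{\bd}|\BB u_\theta-g|^2\,\d\varrho_B.
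\]
For the \emph{continuum loss}, $\varrho_I$ and $\varrho_B$ are the normalized volume and surface measures. For the \emph{empirical loss}, they are uniform probability measures on $N_1$ interior and $N_2$ boundary points.

The DNTK induces on $\YY=L^2(\Omega)\times L^2(\bd)^m$ the \emph{Gram operator}
\[
G_\zeta=G_\zeta(\theta,P)=\begin{bmatrix}\LL\Phi\\ \zeta\BB\Phi\end{bmatrix}\begin{bmatrix}\LL\Phi\\ \zeta\BB\Phi\end{bmatrix}^*=\begin{bmatrix}G_{II}&\zeta G_{IB}\\ \zeta G_{BI}&\zeta^2G_{BB}\end{bmatrix},
\]
of which the Gram matrix is the discretization by sampling. Put $\lambda_I=\lambda_{\max}(G_{II})=\|\LL\Phi\|^2$ and $\lambda_B=\lambda_{\max}(G_{BB})=\|\BB\Phi\|^2$. Then
\begin{equation}\label{E:blocks}
\max\{\lambda_I,\zeta^2\lambda_B\}\leq\lambda_{\max}(G_\zeta).
\end{equation}
For a linear model and the continuum loss, the iteration $\theta\mapsto\theta-P\nabla L_\zeta(\theta)$ is unstable when $\lambda_{\max}(G_\zeta)>2$. This motivates the next definition.

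\begin{definition}\label{D:run}
Let $\Lambda\geq1$ and $\zeta>0$. A sequence $\theta_0,\ldots,\theta_n$ is a \emph{$\Lambda$-stable run} if $\theta_{i+1}=\theta_i+P_i^{1/2}z_i$ for some vectors $z_i$ and neuron-wise preconditioners $P_i$ such that
\[
\lambda_{\max}\big(G_\zeta(\theta,P_i)\big)\leq\Lambda\quad\text{for all $\theta$ on the segment }[\theta_i,\theta_{i+1}].
\]
The run is of \emph{descent type} if $\sum_i|z_i|^2\leq\Lambda L_\zeta(\theta_0)$, and of \emph{momentum type} if $\max_i|z_i|^2\leq\Lambda L_\zeta(\theta_0)$.
\end{definition}

Preconditioned gradient descent has $z_i=-P_i^{1/2}\nabla L_\zeta(\theta_i)$. It is of descent type whenever it satisfies the Armijo condition $L_\zeta(\theta_{i+1})\leq L_\zeta(\theta_i)-|z_i|^2/\Lambda$. The momentum condition bounds the kinetic energy by a multiple of the initial loss. The definition does not restrict the directions of the steps, the rule for choosing $P_i$, or the change of the kernel along the run.

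\section{Bounds on the spectrum and on the convergence rate}\label{S:main}

We first explain the mechanism for $\LL=\Delta$ when only the outer weights are trained. Then $\Phi z=\sum_jz_j\varphi_j$, where $\varphi_j(x)$ depends only on $\omega_j^\top x$ for a unit vector $\omega_j$. Since $\partial_a\partial_b\varphi_j=\omega_{ja}\omega_{jb}\Delta\varphi_j$, we have
\[
\|\nabla^2\Phi z\|_\Omega^2=\sum_{a,b}\Big\|\Delta\sum_j\omega_{ja}\omega_{jb}z_j\varphi_j\Big\|_\Omega^2\leq\lambda_I\sum_{a,b}\sum_j\omega_{ja}^2\omega_{jb}^2z_j^2=\lambda_I|z|^2.
\]
Thus the largest eigenvalue of the interior block controls the whole Hessian of $\Phi z$, even if $\Phi z$ is nearly harmonic. In the other direction, each $\varphi_j$ is constant along a family of chords of $\Omega$, so it is determined by its boundary values. The first theorem makes both observations general.

\begin{theorem}[Coupling of the two blocks]\label{T:couple}
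There is a ball $B_0\Subset\Omega$ such that the following bounds hold for every NN \eqref{E:NN}, every $\theta$ and every neuron-wise preconditioner $P$, with constants independent of all three.
\begin{itemize}
\item[{\rm(i)}] For all $z$ and all $g=(g_0,0,\ldots,0)\in L^2(\bd)^m$, with $\tau=2m-\frac12$,
\[
\|\Phi z\|_{H^{2m}(\Omega)}^2\leq C(\lambda_I+\lambda_B)|z|^2,\qquad(G_{BB}g,g)_{\bd}\leq C(\lambda_I+\lambda_B)\|g_0\|_{H^{-\tau}(\bd)}^2.
\]
\item[{\rm(ii)}] For all $z$ and all $F\in C_c^\infty(B_0)$,
\[
(\Phi z,F)_\Omega^2\leq C_F\lambda_B|z|^2,\qquad(G_{II}F,F)_\Omega\leq C_F\lambda_B.
\]
\end{itemize}
\end{theorem}

By \eqref{E:blocks}, the Rayleigh quotient of $G_\zeta/\lambda_{\max}(G_\zeta)$ is therefore $O((1+\zeta^2)k^{-2\tau})$ at a boundary value of frequency $k$, and $O(\zeta^{-2})$ at the fixed source $F$. A small weight makes the first mode slow and a large weight makes the second slow. Since this holds at every parameter value, it also restricts the nonlinear dynamics.

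\begin{theorem}[Lower bounds on the error]\label{T:lower}
Let $r>2m$, $\Lambda\geq1$ and $n\geq1$.
\begin{itemize}
\item[{\rm(i)}] {\rm(Fixed weight.)} Let $p=1$ for runs of descent type and $p=2$ for runs of momentum type. For every $\zeta>0$ there is $u^*\in C^\infty(\overline\Omega)$ with $\|u^*\|_{H^r(\Omega)}=1$ such that every $\Lambda$-stable run of that type with $u_{\theta_0}=0$ satisfies
\begin{equation}\label{E:lower}
\|u_{\theta_n}-u^*\|_{H^t(\Omega)}\geq c\,n^{-p(r-t)/\tau},\qquad t=1,\ldots,2m.
\end{equation}
The loss may be the continuum loss or any empirical loss. The NN, the sampling points and the preconditioners may depend on $u^*$.
\item[{\rm(ii)}] {\rm(Frozen kernel.)} For every tangent map $\Phi$ there is $u^*\in C^\infty(\overline\Omega)$ with $\|u^*\|_{H^r(\Omega)}=1$ and the following property. Train the linear model $\Phi z$ on the continuum loss by $z_0=0$ and $z_{i+1}=z_i-\eta_i\nabla L_{\zeta_i}(z_i)$, with any $\eta_i,\zeta_i>0$ such that $\eta_i\lambda_{\max}(G_{\zeta_i})\leq1$. Then \eqref{E:lower} holds with $p=1$ and with $\Phi z_n$ in place of $u_{\theta_n}$.
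\end{itemize}
\end{theorem}

\begin{remark}
If $u_{\theta_0}\neq0$, the proof of (i) applies to the solution $u_{\theta_0}+u^*$. Stability refers to the operator $G_\zeta$ also when the loss is empirical. Thus we do not treat steps that appear stable only because the sampling points fail to resolve the NN. Deeper NNs, exactly imposed boundary conditions, and preconditioners that couple neurons, such as that of the Gauss--Newton method, are also outside the scope of the theorem.
\end{remark}

For the upper bounds, assume after scaling and translation that $\overline\Omega\subset(-\pi,\pi)^d$. We use the NN
\begin{equation}\label{E:trig}
u_\theta(x)=\sum_{\xi\in\mathbb Z^d,\ |\xi|\leq M}a_\xi\,\sigma(\xi^\top x),\qquad\sigma(t)=\cos t+\sin t,
\end{equation}
and train only the outer weights, starting from zero, with $P=\operatorname{diag}(p_\xi)$. We say that a statement about $n$ steps holds \emph{at large width} if, for all sufficiently large $M$,
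\begin{itemize}
\item it holds for the continuum loss, and
\item provided that $r>2m+\frac d2$, it holds for the empirical loss along any equidistributed sequences of sampling points, once $N_1$ and $N_2$ are sufficiently large.
\end{itemize}
The threshold for $M$ may depend on $n$ and the schedule, and those for $N_1,N_2$ also on $M$ and the sequences. None of them depends on $u^*$ in the unit ball of $H^r(\Omega)$.

\begin{theorem}[Upper bounds for a fixed weight]\label{T:upper}
Let $r>2m$. There are $\eta,c_0>0$ such that the following holds at large width for every sufficiently large $n$ and $\|u^*\|_{H^r(\Omega)}\leq1$. Train the NN \eqref{E:trig} by
\[
\theta_{i+1}=\theta_i-P\nabla L_\zeta(\theta_i)+\beta(\theta_i-\theta_{i-1}),\qquad\theta_{-1}=\theta_0,\qquad p_\xi=\frac{\eta}{\langle\xi\rangle^{4m}+\zeta^2\langle\xi\rangle^{2m}}.
\]
\begin{itemize}
\item[{\rm(i)}] If $\beta=0$ and $\zeta^2=c_0n/\log n$, then the run is $8$-stable and of descent type, and
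\[
\|u_{\theta_n}-u^*\|_{H^{2m}(\Omega)}\leq C(n/\log n)^{-(r-2m)/\tau}.
\]
\item[{\rm(ii)}] If $\beta=(1-2r\log n/n)^2$ and $\zeta^2=c_0n^2/\log^3n$, then the run is $8$-stable and of momentum type, and
\[
\|u_{\theta_n}-u^*\|_{H^{2m}(\Omega)}\leq C(n^2/\log^3n)^{-(r-2m)/\tau}.
\]
\end{itemize}
\end{theorem}

Hence both exponents in \eqref{E:lower} are optimal for $t=2m$ and $\Lambda\geq8$. For descent methods the exponent is $\frac23(r-2)$ for the Poisson equation and $\frac27(r-4)$ for the biharmonic equation.

Theorem \ref{T:lower} allows either the kernel or the weight to vary. The last result shows that it fails if both vary. Let $m=1$, and fix an integer $J\geq1$ and numbers $\rho\geq2$, $\eta>0$. For $0\leq j<J$, \emph{stage $j$} consists of $\nu=\lceil\rho^2/\eta\rceil$ steps $\theta\mapsto\theta-P\nabla L_{\zeta_j}(\theta)$ with
\[
\zeta_j=\rho^j,\qquad p_\xi=\frac{\eta}{\langle\xi\rangle^4+\zeta_j^2\langle\xi\rangle}.
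\]
Cycle $0$ is empty, and cycle $j+1$ consists of cycle $j$, then stage $j$, then cycle $j$ again. For example, cycle $3$ runs the stages $0,1,0,2,0,1,0$.

\begin{theorem}[Upper bound for varying weights]\label{T:cycle}
Let $m=1$, $r>2$ and $\eta=c_0/(J\log\rho)$, where $c_0>0$ is sufficiently small depending only on $\Omega$ and $\LL$. Train the NN \eqref{E:trig} by cycle $J$, which has $n=(2^J-1)\nu$ steps. Then $\lambda_{\max}(G_{\zeta_j})\leq\frac14$ in every step of stage $j$, and at large width
\[
\|u_{\theta_n}-u^*\|_{H^1(\Omega)}\leq C_J(n/\log n)^{-J/3}\qquad\text{whenever }\|u^*\|_{H^r(\Omega)}\leq1.
\]
\end{theorem}

\begin{remark}
For $J>4(r-1)$ this is faster than both rates in \eqref{E:lower} with $t=1$. So adaptive weights and adaptive learning rates can achieve together what neither achieves alone. The schedule is fixed in advance, and it depends on $\Omega$ and $\LL$ only through $c_0$ and the enclosing cube.
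\end{remark}

\section{The proofs of Theorems \ref{T:couple}--\ref{T:cycle}}\label{S:proofs}

\subsection{Preliminaries on elliptic problems}
For $g=(g_0,\ldots,g_{m-1})$, put $\|g\|_{(t)}^2=\sum_l\|g_l\|_{H^{t-l-1/2}(\bd)}^2$. We use the following facts from \cite[Chapter 2]{LionsMagenes}. For $t=m$ and for $t\geq2m$, problem \eqref{E:PDE} has a unique solution in $H^t(\Omega)$ whenever $f\in H^{t-2m}(\Omega)$ and $\|g\|_{(t)}<\infty$, and
\begin{equation}\label{E:elliptic}
c_t\|u\|_{H^t(\Omega)}\leq\|\LL u\|_{H^{t-2m}(\Omega)}+\|\BB u\|_{(t)}\leq C_t\|u\|_{H^t(\Omega)}.
\end{equation}
For $m=1$ we also have
\begin{equation}\label{E:half}
\|u\|_{H^{1/2}(\Omega)}\leq C\|u\|_{\bd}\qquad\text{if }u\in H^2(\Omega)\text{ and }\LL u=0.
\end{equation}
The inequality of Ne\v{c}as \cite{Necas} states that
\begin{equation}\label{E:Necas}
\|v\|_\Omega\leq C\big(\|v\|_{H^{-1}(\Omega)}+\|\nabla v\|_{H^{-1}(\Omega)}\big),\qquad v\in L^2(\Omega).
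\end{equation}
On the torus $\T=\R^d/(2\pi\mathbb Z)^d$ we write $\|v\|_t^2=\sum_\xi\langle\xi\rangle^{2t}|\hat v(\xi)|^2$. Stein's extension operator \cite[Chapter VI]{Stein}, followed by a cutoff, gives a linear extension $\EE$ that is bounded from $H^t(\Omega)$ to $H^t(\T)$ for every $t\geq0$.

\subsection{Coupling of the two blocks}
For a unit vector $\omega$, call a function on $\R^d$ \emph{$\omega$-affine} if it is affine on each hyperplane orthogonal to $\omega$. Such a function $\varphi\in H^{2m}_{\rm loc}(\R^d)$ satisfies $Q_\omega\nabla^2\varphi\,Q_\omega=0$, where $Q_\omega=I-\omega\omega^\top$. The derivatives of a neuron with respect to its parameters are $\sigma(w^\top x+b)$, $ax_l\sigma'(w^\top x+b)$ and $a\sigma'(w^\top x+b)$. They are all $\omega$-affine for $\omega=w/|w|$, and for any $\omega$ if $w=0$. Since $P^{1/2}$ is block diagonal, we obtain, after renumbering,
\begin{equation}\label{E:features}
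\Phi z=\sum_jz_j\varphi_j,\qquad\text{where $\varphi_j$ is continuous and $\omega_j$-affine for some $\omega_j$}.
\end{equation}

\begin{lemma}\label{L:Korn}
For all unit vectors $\omega$ and all $u\in H^{2m}(\Omega)$,
\[
\|u\|_{H^{2m}(\Omega)}\leq C\big(\|\LL u\|_\Omega+\|\BB u\|_{\bd}+\|Q_\omega\nabla^2u\,Q_\omega\|_{H^{2m-2}(\Omega)}\big).
\]
\end{lemma}

\begin{proof}
Choose orthonormal coordinates with $\omega=e_d$. The constants below are uniform in this choice. Put
\[
\Sigma=\|\LL u\|_\Omega+\sum_{i,j<d}\|\partial_i\partial_ju\|_{H^{2m-2}(\Omega)}+\|u\|_{H^{2m-1}(\Omega)},\qquad U=\partial_d^{2m-2}u.
\]
A derivative of $u$ of order $2m$ that contains at least two indices below $d$ is bounded in $L^2(\Omega)$ by $C\Sigma$. The remaining ones are second derivatives of $U$. By ellipticity, the coefficient of $\partial_d^{2m}$ in $\LL$ is bounded away from zero. Hence
\[
\partial_d^2U=v-\sum_{i<d}\beta_i\,\partial_i\partial_dU,\qquad\|v\|_\Omega\leq C\Sigma,
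\]
with smooth $\beta_i$. Since $\|\nabla^2U\|_{H^{-1}}\leq C\|U\|_{H^1}\leq C\Sigma$, differentiation gives
\[
\|\partial_a\partial_d^2U\|_{H^{-1}}\leq C\Sigma+C\sum_{i<d}\|\partial_a\partial_i\partial_dU\|_{H^{-1}},\qquad1\leq a\leq d.
\]
The third derivatives of $U$ with at least two indices below $d$ are bounded in $H^{-1}$ by $C\Sigma$. Using the last inequality first for $a<d$ and then for $a=d$, we obtain the same bound for all third derivatives. Now \eqref{E:Necas} gives $\|\nabla^2U\|_\Omega\leq C\Sigma$, and so $\|u\|_{H^{2m}(\Omega)}\leq C\Sigma$.

Finally, $(\LL,\BB):H^{2m}(\Omega)\to\YY$ is bounded and injective, and $H^{2m}(\Omega)$ embeds compactly into $H^{2m-1}(\Omega)$. By the usual compactness argument,
\[
\|u\|_{H^{2m-1}(\Omega)}\leq\epsilon\|u\|_{H^{2m}(\Omega)}+C_\epsilon\big(\|\LL u\|_\Omega+\|\BB u\|_{\bd}\big)
\]
for each $\epsilon>0$. This removes the last term of $\Sigma$.
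\end{proof}

\begin{proof}[Proof of Theorem \ref{T:couple}{\rm(i)}]
Cover the unit sphere by $C_\epsilon$ caps of radius $\epsilon$, and split the indices in \eqref{E:features} into groups accordingly. Fix one group, whose cap has center $\omega$, and let $K<\infty$ be the maximum of $\|\Phi z\|_{H^{2m}(\Omega)}$ over unit vectors $z$ supported in this group. For such $z$,
\[
Q_\omega\nabla^2(\Phi z)Q_\omega=\sum_jz_j\big(Q_\omega\nabla^2\varphi_j\,Q_\omega-Q_{\omega_j}\nabla^2\varphi_j\,Q_{\omega_j}\big).
\]
Each entry of the right-hand side has the form $\sum_{a,b}\partial_a\partial_b\Phi z^{ab}$ with $|z^{ab}_j|\leq4\epsilon|z_j|$. Its norm in $H^{2m-2}(\Omega)$ is therefore at most $C\epsilon K$. Lemma \ref{L:Korn} yields
\[
K\leq C\big(\lambda_I^{1/2}+\lambda_B^{1/2}\big)+C\epsilon K.
\]
Fix $\epsilon$ with $C\epsilon\leq\frac12$ and sum over the groups. This proves the first bound. The second follows from it, since
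\[
(G_{BB}g,g)_{\bd}=\sup_{|z|=1}(\Phi z,g_0)_{\bd}^2
\]
and the trace is bounded from $H^{2m}(\Omega)$ to $H^\tau(\bd)$.
\end{proof}

The next lemma expresses interior averages of $\omega$-affine functions through their boundary values. This is where $d\geq2$ is needed.

\begin{lemma}\label{L:chord}
There is a ball $B_0\Subset\Omega$ such that
\[
|(\varphi,F)_\Omega|\leq C_F\|\varphi\|_{H^{-d}(\bd)}
\]
for all $F\in C_c^\infty(B_0)$, all unit vectors $\omega$ and all continuous $\omega$-affine $\varphi$.
\end{lemma}

\begin{proof}
We first find $x_0\in\Omega$ and a compact set $\mathcal V$ of unit vectors with two properties: every $\omega$ is orthogonal to some $v\in\mathcal V$, and for each $v\in\mathcal V$ both rays $x_0\pm\R_+v$ meet $\bd$ transversally at some point.

Let $d\geq3$. Near a point of $\overline\Omega$ farthest from the origin there are coordinates in which $\Omega$ is given by $x_d>\psi(x')$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi$ positive definite. Take $x_0=(0,\epsilon)$ with small $\epsilon>0$, and $\mathcal V=\{v:|v|=1,\ v_d=0\}$.

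Let $d=2$, and parametrize $\bd$ by arc length as $y(t)$. The Jacobian of $(t,s)\mapsto y(t)+sy'(t)$ is $\pm s$ times the curvature. By Sard's theorem there is $x_0\in\Omega$ that is not a critical value of this map. A line through $x_0$ can then be tangent to $\bd$ only at points of nonzero curvature, and near such a point it stays on one side of $\bd$. Hence every ray from $x_0$ is transversal where it leaves $\Omega$ for the last time, and we let $\mathcal V$ be the unit circle.

By the implicit function theorem and the compactness of $\mathcal V$, there is $\delta>0$ with $B_0:=B(x_0,\delta)\Subset\Omega$ and the following property. For each $v\in\mathcal V$ there are smooth functions $s_-\leq-c$ and $s_+\geq c$ on the disc $D_v=(x_0+v^\perp)\cap B(x_0,2\delta)$ such that $y_\pm(x)=x+s_\pm(x)v$ parametrize open subsets of $\bd$. The derivatives of $s_\pm$ of each order are bounded uniformly in $v$.

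Given $\omega$, choose $v\in\mathcal V$ orthogonal to it. Since $\varphi$ is affine on each line parallel to $v$,
\[
\varphi(x+sv)=\frac{s-s_-}{s_+-s_-}\,\varphi(y_+(x))+\frac{s_+-s}{s_+-s_-}\,\varphi(y_-(x)),\qquad x\in D_v.
\]
Multiplying by $F(x+sv)$ and integrating in $s$ and $x$ gives
\[
(\varphi,F)_\Omega=\sum_\pm\int_{D_v}F_\pm(x)\,\varphi(y_\pm(x))\,\d x,
\]
where $F_\pm$ are supported in $\overline{B_0}$ and have derivatives bounded uniformly in $v$. The substitutions $y=y_\pm(x)$ turn this into $(\varphi,\chi_v)_{\bd}$ with $\|\chi_v\|_{H^d(\bd)}\leq C_F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:couple}{\rm(ii)}]
Let $Y_i$ be an orthonormal basis of eigenfunctions of $-\Delta_{\bd}$, with eigenvalues $\mu_i$. By Weyl's law, $\sum_i(1+\mu_i)^{-d}<\infty$. Moreover, $\sum_j(\varphi_j,Y_i)_{\bd}^2\leq\lambda_B$ for every $i$. Thus Lemma \ref{L:chord} gives
\[
\sum_j(\varphi_j,F)_\Omega^2\leq C_F\sum_i(1+\mu_i)^{-d}\sum_j(\varphi_j,Y_i)_{\bd}^2\leq C_F\lambda_B.
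\]
The first bound follows by the Cauchy--Schwarz inequality. The second is the same estimate with the formal adjoint $\LL^*F$ in place of $F$.
\end{proof}

\subsection{Lower bounds on the error}
We use two kinds of solutions. The first is a fixed $F\in C_c^\infty(B_0)$ with $\|F\|_{H^r(\Omega)}=1$. For the second, fix a nonzero $\chi\in C^\infty(\bd)$ supported where the tangential gradient of $x_1$ does not vanish, and put $\psi_k=\chi\cos(kx_1)$. Differentiation, integration by parts and interpolation show that, for large $k$,
\[
\|\psi_k\|_{L^\infty}\leq C,\qquad\|\psi_k\|_{\bd}\geq c,\qquad\|\psi_k\|_{H^t(\bd)}\leq C_tk^t\quad(t\in\R).
\]
Let $u_k^*$ solve \eqref{E:PDE} with $f=0$ and $g=(\alpha\psi_k,0,\ldots,0)$, where $\alpha>0$ is chosen so that $\|u_k^*\|_{H^r(\Omega)}=1$. By \eqref{E:elliptic}, $\alpha\geq ck^{1/2-r}$.

\begin{lemma}\label{L:hard}
There is $c_1>0$ such that, for all large $k$ and all $u$ with $\|u\|_{H^{2m}(\Omega)}\leq c_1\alpha k^\tau$,
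\[
\|u-u_k^*\|_{H^t(\Omega)}\geq ck^{t-r},\qquad t=1,\ldots,2m.
\]
\end{lemma}

\begin{proof}
The trace theorem gives $|(v,\psi_k)_{\bd}|\leq Ck^{1/2-t}\|v\|_{H^t(\Omega)}$. Taking $v=u$, $t=2m$ and $c_1$ small, we get $|(u,\psi_k)_{\bd}|\leq\frac\alpha2\|\psi_k\|_{\bd}^2$. Hence $(u_k^*-u,\psi_k)_{\bd}\geq c\alpha$. Now take $v=u_k^*-u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
(i) For both types of runs, $(\sum_i|z_i|)^2\leq\Lambda n^pL_\zeta(\theta_0)$. Furthermore,
\[
u_{\theta_n}=\sum_{i=0}^{n-1}\int_0^1\Phi_{\theta_i+s(\theta_{i+1}-\theta_i),\,P_i}\,z_i\,\d s.
\]
By \eqref{E:blocks}, every tangent map in this formula has $\lambda_I\leq\Lambda$ and $\lambda_B\leq\Lambda\zeta^{-2}$. Theorem \ref{T:couple} therefore gives
\begin{equation}\label{E:reach}
\|u_{\theta_n}\|_{H^{2m}(\Omega)}^2\leq C(1+\zeta^{-2})n^pL_\zeta(\theta_0),\qquad(u_{\theta_n},F)_\Omega^2\leq C\zeta^{-2}n^pL_\zeta(\theta_0).
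\end{equation}

Suppose that $\zeta^2\geq C_1n^p$, and take $u^*=F$. Then $g=0$, and $L_\zeta(\theta_0)\leq\|\LL F\|_{L^\infty}^2$ for any sampling points. If the constant $C_1$ is large enough, \eqref{E:reach} gives $|(u_{\theta_n},F)_\Omega|\leq\frac12\|F\|_\Omega^2$. So $\|u_{\theta_n}-F\|_\Omega\geq\frac12\|F\|_\Omega$, which implies \eqref{E:lower}.

Suppose that $\zeta^2<C_1n^p$, and take $u^*=u_k^*$ with $k^\tau=C_2n^p$. Then $L_\zeta(\theta_0)\leq C\zeta^2\alpha^2$ for any sampling points. So \eqref{E:reach} gives $\|u_{\theta_n}\|_{H^{2m}(\Omega)}\leq C\alpha n^p$, with $C$ independent of $C_2$. For large $C_2$, Lemma \ref{L:hard} yields \eqref{E:lower}.

(ii) Put $D_i=\sqrt{\eta_i}\,(\LL\Phi,\zeta_i\BB\Phi)$ and $y_i=\sqrt{\eta_i}\,(f,\zeta_ig)$. Then $z_{i+1}=z_i-D_i^*(D_iz_i-y_i)$ and $\|D_i\|\leq1$, so that
\[
|z_{i+1}|^2\leq|z_i|^2-2(D_iz_i,D_iz_i-y_i)_\YY+\|D_iz_i-y_i\|_\YY^2\leq|z_i|^2+\|y_i\|_\YY^2.
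\]
Also $\eta_i\lambda_I\leq1$ and $\eta_i\zeta_i^2\lambda_B\leq1$ by \eqref{E:blocks}. If $\lambda_I=\lambda_B=0$, then $\Phi z_n=0$ and we take $u^*=F$. If $\lambda_I>C_1n\lambda_B$, take $u^*=F$. Then $|z_n|^2\leq Cn/\lambda_I$, and Theorem \ref{T:couple}(ii) gives $(\Phi z_n,F)_\Omega^2\leq C/C_1$. In the remaining case $\lambda_B>0$, and we take $u^*=u_k^*$ with $k^\tau=C_2n$. Then $|z_n|^2\leq Cn\alpha^2/\lambda_B$, and Theorem \ref{T:couple}(i) gives $\|\Phi z_n\|_{H^{2m}(\Omega)}\leq C\alpha n$. We conclude as in (i).
\end{proof}

\subsection{Upper bounds for a fixed weight}\label{S:upper}
We begin with a reduction that applies to both Theorem \ref{T:upper} and Theorem \ref{T:cycle}. The functions $\sigma(\xi^\top x)$, $\xi\in\mathbb Z^d$, form an orthonormal basis of $L^2(\T)$ with its normalized measure. Write the learning rates as $p_\xi=\eta/h(\xi)$, and let $\HH$ be $H^{2m}(\T)$ with the norm $\|v\|_\HH^2=\sum_\xi h(\xi)|\hat v(\xi)|^2$. Define
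\[
A:\HH\to\YY,\quad Av=(\LL v|_\Omega,\zeta\BB v),\qquad S=\eta A^*A.
\]
With $\Pi_M$ the projection onto the frequencies $|\xi|\leq M$, a gradient step for the continuum loss is
\[
v\mapsto v+\Pi_MS(\EE u^*-v),
\]
and $\lambda_{\max}(G_\zeta)=\eta\|A\Pi_M\|^2\leq\|S\|$.

Fix the schedule and the number of steps. As $M\to\infty$, $\Pi_M\to I$ strongly. The set of all $\EE u^*$ with $\|u^*\|_{H^r(\Omega)}\leq1$ is precompact in $H^{2m}(\T)$. So the last iterate converges in $H^{2m}(\T)$, uniformly in $u^*$, to the iterate obtained with $I$ in place of $\Pi_M$. For fixed $M$, the last iterate is a polynomial in finitely many integrals against $\varrho_I$ and $\varrho_B$. If $r>2m+\frac d2$, their integrands range over precompact sets of continuous functions. So the empirical iterate converges to the continuum iterate, again uniformly in $u^*$. It therefore suffices to prove the error bounds for the continuum loss and $M=\infty$. In that case a gradient step multiplies the error $e=\EE u^*-v$ by $I-S$.

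In the rest of this subsection, $\zeta\geq1$ and $\|v\|_\HH^2=\|v\|_{2m}^2+\zeta^2\|v\|_m^2$. All constants are independent of $\zeta$. The trace theorem gives $\|A\|\leq C$, and we fix $\eta$ so that $0\leq S\leq\frac14$. The main task is to show that training does not create high frequencies on the boundary, however long it lasts.

\begin{lemma}\label{L:contour}
Let $K_s$ be a family of operators on $\HH$, smooth in the operator norm near $s=0$, with $K_0=I$. Then for each $l$ the norm of $\partial_s^l(I-K_sS)^i|_{s=0}$ is bounded uniformly in $i\geq0$. The bound depends only on $l$ and the norms of $K^{(j)}:=\partial_s^jK_s|_{s=0}$, $j\leq l$.
\end{lemma}

\begin{proof}
Complexify $\HH$, and let $\Gamma$ be the boundary of $\{|z|\leq\frac1{i+2}\}\cup\{|z|\leq1,\ |\arg z|\leq\frac\pi4\}$. For $s$ close to $0$,
\[
(I-K_sS)^i=\frac1{2\pi\mathrm i}\int_\Gamma(1-z)^i(z-K_sS)^{-1}\,\d z.
\]
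On $\Gamma$ we have $\operatorname{dist}(z,[0,\frac14])\geq|z|/2$. Hence $\|(z-S)^{-1}\|\leq2/|z|$ and $\|S(z-S)^{-1}\|\leq3$. The $l$th derivative of $(z-K_sS)^{-1}$ at $s=0$ is a fixed linear combination of the products
\[
(z-S)^{-1}\,K^{(j_1)}S(z-S)^{-1}\cdots K^{(j_q)}S(z-S)^{-1},\qquad j_1+\cdots+j_q=l,\quad j_1,\ldots,j_q\geq1.
\]
So its norm is $O(1/|z|)$. Finally, $|1-z|^i\leq3$ on the two arcs of $\Gamma$, and $|1-z|^i\leq\exp(-i|z|/5)$ on the two segments. Thus $\int_\Gamma|1-z|^i|z|^{-1}|\d z|$ is bounded uniformly in $i$.
\end{proof}

\begin{lemma}\label{L:regular}
For all integers $N\geq1$ and $i\geq0$, and all $e\in C^\infty(\T)$,
\[
\|\BB(I-S)^ie\|_{(2m+N)}\leq C_N\big(\|e\|_{2m+N}+\zeta\|e\|_{m+N}\big).
\]
\end{lemma}

\begin{proof}
Let $X$ be a smooth vector field on $\T$ tangent to $\bd$. Its flow $\Psi_s$ preserves $\Omega$ and $\bd$. Put $V_sv=v\circ\Psi_s$ on $\HH$, and
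\[
U_s(f,g)=(\kappa_s\,f\circ\Psi_s,\ \kappa_s'\,g\circ\Psi_s)\quad\text{on }\YY,
\]
where $\kappa_s$ and $\kappa_s'$ are the square roots of the volume and surface Jacobians of $\Psi_s$. Then $U_s$ is unitary. By the chain rule, $U_sAV_{-s}v=(\LL_sv,\zeta\BB_sv)$. Here $\LL_s$ has order $2m$, and the $l$th component of $\BB_s$ is the trace of an operator of order $l$. Their coefficients are smooth in $(s,x)$ and independent of $\zeta$.

Define $R_sv=v+\EE w$, where $w$ solves
\[
\LL w=(\LL_s-\LL)v,\qquad\BB w=(\BB_s-\BB)v.
\]
Then $R_0=I$ and $U_sA=AR_sV_s$. By \eqref{E:elliptic} with $t=m$ and $t=2m$, the family $R_s$ is smooth in the operator norms of both $H^m(\T)$ and $H^{2m}(\T)$. So it is smooth on $\HH$, with derivatives bounded uniformly in $\zeta$.

The same holds for $V_{-s}^*V_{-s}$, where the adjoint is taken in $\HH$. Indeed, after a change of variables, $(V_{-s}v,V_{-s}v')_\HH$ is a bilinear integral form in derivatives of order at most $2m$, plus $\zeta^2$ times such a form in derivatives of order at most $m$, and all coefficients are smooth in $(s,x)$. Therefore
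\[
K_s:=R_sV_sV_s^*R_s^*=R_s(V_{-s}^*V_{-s})^{-1}R_s^*
\]
satisfies the assumptions of Lemma \ref{L:contour} uniformly in $\zeta$. Moreover $U_sAA^*U_s^{-1}=AK_sA^*$. With $e_i=(I-S)^ie$, it follows that
\[
U_sAe_i=U_s(I-\eta AA^*)^iAe=(I-\eta AK_sA^*)^iAR_sV_se=Av_i(s),
\]
where $v_i(s)=(I-K_sS)^iR_sV_se$.

Let $\Sigma=\|e\|_{2m+N}+\zeta\|e\|_{m+N}$. For $l\leq N$, the $l$th derivative of $V_se$ at $s=0$ is $X^le$, whose norm in $\HH$ is at most $C_{N,X}\Sigma$. By Lemma \ref{L:contour} and the Leibniz rule, the derivatives of $v_i$ at $s=0$ up to order $N$ obey the same bound. The boundary component of the last identity reads $(\BB e_i)\circ\Psi_s=\BB v_i(s)/\kappa_s'$. Differentiating $N$ times at $s=0$ gives
\[
\|X^N\BB e_i\|_{(2m)}\leq C_{N,X}\Sigma.
\]
Also $\|\BB e_i\|_{(2m)}\leq C\|e\|_\HH\leq C\Sigma$.

Now choose finitely many fields $X$ that span every tangent space of $\bd$. The operator $\sum_X(X^N)^*X^N$ is elliptic of order $2N$ on $\bd$. Elliptic regularity gives
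\[
\|g\|_{(2m+N)}\leq C_N\Big(\|g\|_{(2m)}+\sum_X\|X^Ng\|_{(2m)}\Big),
\]
and the lemma follows.
\end{proof}

Let $[e]$ be the distance in $\HH$ from $e$ to $\ker A=\{v:v|_\Omega=0\}$. Then $\|e\|_{H^{2m}(\Omega)}\leq C[e]$.

\begin{lemma}\label{L:decay}
There is $C_0$ such that, for $k\geq2$, $\zeta^2=k^\tau$, $n_1=\lceil C_0k^\tau\log k\rceil$ and $\|u^*\|_{H^r(\Omega)}\leq1$,
\[
[(I-S)^i\EE u^*]\leq Ck^{2m-r}\qquad\text{for all }i\geq n_1.
\]
\end{lemma}

\begin{proof}
Fix an integer $N\geq r$. Since $[e]\leq\|\EE(e|_\Omega)\|_\HH$, estimate \eqref{E:elliptic} gives
\[
[e]^2\leq C\big(\zeta^2\|\LL e\|_\Omega^2+\|\BB e\|_{(2m)}^2+\zeta^2\|\BB e\|_{(m)}^2\big).
\]
Expand $\BB e$ in eigenfunctions of $(1-\Delta_{\bd})^{1/2}$. In the last two terms, a mode of the $l$th component with eigenvalue $\mu$ has weight $\mu^{4m-2l-1}+\zeta^2\mu^{2m-2l-1}$. As $\zeta^2\leq k^{2m}$, this is at most $2k^{2\tau}$ if $\mu\leq k$, and at most $2k^{-2N}\mu^{4m+2N-2l-1}$ if $\mu>k$. Hence
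\begin{equation}\label{E:Nash}
[e]^2\leq Ck^\tau\|Ae\|_\YY^2+Ck^{-2N}\|\BB e\|_{(2m+N)}^2.
\end{equation}

Split $\EE u^*=e_0+e_0'$ with $e_0=\Pi_k\EE u^*$. Since $\zeta\leq k^m$,
\[
\|e_0'\|_\HH\leq Ck^{2m-r},\qquad\|e_0\|_{2m+N}+\zeta\|e_0\|_{m+N}\leq Ck^{2m+N-r}.
\]
The operator $I-S$ is a contraction, so it remains to treat $e_i=(I-S)^ie_0$. By Lemma \ref{L:regular}, the last term of \eqref{E:Nash} for $e_i$ is at most $\epsilon:=Ck^{4m-2r}$, for all $i$. Since $S$ is self-adjoint with $\ker S=\ker A$ and $0\leq S\leq1$, we have $[e_{i+1}]^2\leq[e_i]^2-\eta\|Ae_i\|_\YY^2$. Combining this with \eqref{E:Nash} gives, for some $c\in(0,1)$,
\[
[e_{i+1}]^2-\epsilon\leq(1-ck^{-\tau})\big([e_i]^2-\epsilon\big).
\]
As $[e_0]^2\leq Ck^\tau$, the choice $C_0=2r/c$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Define $k$ by $k^\tau=\zeta^2$. In both cases the asserted error bound is $Ck^{2m-r}$, and $2\leq k\leq n^2$ for large $n$. In case (i), $n_1\leq n$ if $c_0$ is small, and Lemma \ref{L:decay} gives the error bound.

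In case (ii), the error after $i$ steps is $q_i(S)\EE u^*$, where
\[
q_{-1}=q_0=1,\qquad q_{i+1}(\lambda)=(1+\beta-\lambda)q_i(\lambda)-\beta q_{i-1}(\lambda).
\]
Put $\delta_i=q_i-q_{i-1}$ and $E_i=\frac{1+\beta}2\delta_i^2+\lambda q_iq_{i-1}$. Multiplying $\delta_{i+1}-\beta\delta_i=-\lambda q_i$ by $\delta_{i+1}+\delta_i$ shows that $E_{i+1}-E_i=-\frac{1-\beta}2(\delta_{i+1}+\delta_i)^2$. Hence
\[
\tfrac{1-\lambda}2\,\delta_i^2+\tfrac\lambda2\,q_i^2\leq E_i\leq E_0=\lambda,
\]
and consequently
\begin{equation}\label{E:HB}
q_i(\lambda)^2\leq2,\qquad\delta_i(\lambda)^2\leq4\lambda,\qquad0\leq\lambda\leq\tfrac12.
\end{equation}

Let $\mu=(1-\sqrt\beta)^2=(2r\log n/n)^2$. If $c_0$ is small, then $n_1\leq1/\mu$, so $(1-\lambda)^{n_1}\geq\frac14$ on $[0,\mu]$. By Lemma \ref{L:decay}, the spectral component of $\EE u^*$ for $S$ in $(0,\mu]$ has norm at most $Ck^{2m-r}$. By \eqref{E:HB}, this remains true after applying $q_n(S)$.

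For $\mu<\lambda\leq\frac14$, the number $x=(1+\beta-\lambda)/(2\sqrt\beta)$ lies in $[0,1]$. In terms of the Chebyshev polynomials $\mathsf U_n$ of the second kind,
\[
|q_n(\lambda)|=\beta^{n/2}\big|\mathsf U_n(x)-\sqrt\beta\,\mathsf U_{n-1}(x)\big|\leq(2n+1)n^{-2r}.
\]
Since $\|\EE u^*\|_\HH\leq C\zeta\leq Cn$, this part of the spectrum contributes at most $Cn^{2-2r}\leq Ck^{2m-r}$. The component in $\ker S$ vanishes on $\Omega$. This proves the error bound in (ii).

It remains to check Definition \ref{D:run} for finite $M$. We have $\lambda_{\max}(G_\zeta)\leq\frac14$. In the variables $b_\xi=a_\xi/\sqrt{p_\xi}$, the loss has the form $L_{\min}+\frac12(b-b^*)^\top H(b-b^*)$ with $L_{\min}\geq0$. Here $0\leq H\leq\frac14$ for the continuum loss, and hence $0\leq H\leq\frac12$ for the empirical loss with sufficiently many points. In case (i), step $i$ decreases the loss by at least $\frac12|z_i|^2$, so $\sum_i|z_i|^2\leq2L_\zeta(\theta_0)$. In case (ii), $z_i=-\delta_{i+1}(H)b^*$, and \eqref{E:HB} gives $|z_i|^2\leq4b^{*\top}Hb^*\leq8L_\zeta(\theta_0)$.
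\end{proof}

\subsection{Upper bound for varying weights}
Let $m=1$. By the reduction in Section \ref{S:upper}, we may take $M=\infty$ and the continuum loss. In stage $j$ we have
\[
\|v\|_{\HH_j}^2=\|v\|_2^2+\zeta_j^2\|v\|_{1/2}^2,\qquad A_jv=(\LL v|_\Omega,\zeta_jv|_{\bd}),\qquad S_j=\eta A_j^*A_j.
\]
Split $v=\sum_{l\geq0}v_l$ into dyadic frequency blocks. The trace inequality $\|v_l\|_{\bd}^2\leq C\|v_l\|_0\|v_l\|_1$ and the Cauchy--Schwarz inequality give
\[
\zeta_j^2\|v\|_{\bd}^2\leq C\zeta_j^2\Big(\sum_l2^{l/2}\|v_l\|_0\Big)^2\leq C\|v\|_{\HH_j}^2\sum_l\frac{\zeta_j^2}{2^{3l}+\zeta_j^2}\leq C\log(2\zeta_j)\|v\|_{\HH_j}^2.
\]
Thus $\|A_j\|^2\leq CJ\log\rho$ for $j<J$. For small $c_0$ we get $\eta\leq1$ and $0\leq S_j\leq\frac14$, which proves the stability assertion of Theorem \ref{T:cycle}.

Stage $j$ multiplies the error by $T_j=(I-S_j)^\nu$. This operator fixes the functions that vanish in $\Omega$, so it acts on $H^2(\Omega)$. On that space we use the norms
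\[
|e|_j=\|e\|_{H^2(\Omega)}+\zeta_j\big(\|e\|_{H^{1/2}(\Omega)}+\|e\|_{\bd}\big),\qquad0\leq j\leq J,
\]
where $\zeta_J=\rho^J$. They satisfy $|e|_{j+1}\leq\rho|e|_j$ and $\|A_je\|_\YY+\|\EE e\|_{\HH_j}\leq C|e|_j$. For $0\leq\lambda\leq1$ we have $\lambda(1-\lambda)^{2\nu}\leq\min\{\lambda,1/\nu\}$ and $(1-(1-\lambda)^\nu)^2\leq\nu\lambda$. Since $\rho^2\leq\eta\nu\leq2\rho^2$, the spectral theorem gives
\begin{align}
\|T_je\|_{H^2(\Omega)}+\rho\|A_jT_je\|_\YY&\leq C|e|_j,\label{E:T1}\\
\|T_je-e\|_{H^2(\Omega)}+\rho\|A_jT_je\|_\YY&\leq C\rho\|A_je\|_\YY.\label{E:T2}
\end{align}
Let $Ze$ be the solution of $\LL w=0$ with $w=e$ on $\bd$. Then $Z^2=Z$, and \eqref{E:elliptic} and \eqref{E:half} give
\begin{equation}\label{E:Z}
\|e-Ze\|_{H^2(\Omega)}\leq C\|\LL e\|_\Omega,\qquad|Ze|_{j+1}\leq C\big(\|e\|_{H^2(\Omega)}+\rho\|A_je\|_\YY\big).
\end{equation}
Cycle $j$ multiplies the error by $W_j$, where $W_0=I$ and $W_{j+1}=W_jT_jW_j$.

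\begin{lemma}\label{L:cycle}
For $0\leq j\leq J$ there is $C_j$, independent of $\rho$, such that for all $e\in H^2(\Omega)$,
\[
{\rm(a)}\quad|W_je|_j\leq C_j\|e\|_{H^2(\Omega)},\qquad\qquad{\rm(b)}\quad|W_je-Ze|_j\leq C_j\|A_je\|_\YY.
\]
\end{lemma}

\begin{proof}
For $j=0$ both bounds follow from the trace theorem and \eqref{E:Z}. Assume them for some $j<J$, and allow $C$ to depend on $j$. Put $e_1=W_je$, $e_2=T_je_1$ and $e_3=W_je_2=W_{j+1}e$. By (b),
\begin{equation}\label{E:post}
|e_3-Ze_2|_{j+1}\leq\rho|e_3-Ze_2|_j\leq C\rho\|A_je_2\|_\YY.
\end{equation}
By (a) and \eqref{E:T1}, $\|e_2\|_{H^2(\Omega)}+\rho\|A_je_2\|_\YY\leq C\|e\|_{H^2(\Omega)}$. Together with \eqref{E:post} and \eqref{E:Z}, this proves (a) for $j+1$.

For (b), first let $\LL e=0$, so that $Ze=e$ and $\|A_{j+1}e\|_\YY=\rho\|A_je\|_\YY$. By (b), $|e_1-e|_j\leq C\|A_je\|_\YY$, and hence $\|A_je_1\|_\YY\leq C\|A_je\|_\YY$. Then \eqref{E:T2} gives
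\[
\|e_2-e\|_{H^2(\Omega)}+\rho\|A_je_2\|_\YY\leq C\rho\|A_je\|_\YY.
\]
Using \eqref{E:post}, and \eqref{E:Z} for $e_2-e$, we obtain
\[
|e_3-e|_{j+1}\leq|e_3-Ze_2|_{j+1}+|Z(e_2-e)|_{j+1}\leq C\|A_{j+1}e\|_\YY.
\]
For general $e$, write
\[
W_{j+1}e-Ze=(W_{j+1}Ze-Ze)+W_{j+1}(e-Ze).
\]
In the norm $|\cdot|_{j+1}$, the first term is at most $C\zeta_{j+1}\|e\|_{\bd}$ by the case just treated. The second is at most $C\|\LL e\|_\Omega$ by (a) for $j+1$ and \eqref{E:Z}. This proves (b) for $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:cycle}]
The final error is $e=W_Ju^*$. By Lemma \ref{L:cycle}(a), $\|e\|_{H^2(\Omega)}\leq C_J$ and $\|e\|_{H^{1/2}(\Omega)}\leq C_J\rho^{-J}$. Interpolation gives
\[
\|e\|_{H^1(\Omega)}\leq C\|e\|_{H^{1/2}(\Omega)}^{2/3}\|e\|_{H^2(\Omega)}^{1/3}\leq C_J\rho^{-2J/3}.
\]
Since $\rho\leq n\leq C_J\rho^2\log\rho$, we have $\rho^2\geq c_Jn/\log n$, and the asserted bound follows.
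\end{proof}

\end{document}
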